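# Sharp approximation thresholds for the stability radius of corner solutions to flow problems perturbed by fixed surcharges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an optimal solution of a single-criterion minimum cost flow problem with zero initial surcharges, and its $l_\infty$ stability radius under perturbations of both the unit costs and the fixed surcharges. We prove that it is NP-hard to approximate this radius within any constant factor below $3/2$. The corresponding bound is $5/4$ for transportation problems, and $7/6$ for transportation plans in which every consumer has one supplier. The bounds already hold for corner solutions, in which every arc carries its least or its greatest feasible flow. For such solutions all three factors are attained in polynomial time.

**AMS Mathematics Subject Classification:** 90C31, 90C08, 90C10, 68Q17.

**Keywords and phrases:** stability radius, fixed surcharges, minimum cost flow, transportation problem, hardness of approximation.

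## 1 Introduction

The data of an optimization model are seldom exact. Stability analysis asks how much they may change before a chosen solution loses its optimality, and the limiting amount is called the stability radius. Formulas for it are known for many discrete problems, but they usually involve a minimum over all feasible solutions.

Emelichev, Karelkina and Kuzmin [1] obtained such formulas, in the $l_1$ and $l_\infty$ metrics, for vector integer problems with fixed surcharges. Their $l_\infty$ formula has a term peculiar to surcharges, which counts the variables that pass between zero and positive values. We ask how far the enumeration in this formula can be replaced by efficient computation. To separate the difficulty of the radius from that of the problem itself, we take one criterion, network flow constraints and zero initial surcharges. The initial problem is then polynomially solvable.

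The closest earlier result is due to Chakravarti and Wagelmans [2]: the $l_\infty$ radius of a linear Boolean problem is computable in polynomial time whenever the problem is polynomially solvable. In the Boolean case it also suffices to examine adjacent vertices (see [3, Lemma 2.2]). An exact method for several criteria is given in [4]. Intractability is known for the radii of the multicriteria maximum cut problem [5], which is itself hard, and for testing optimality under interval costs in general linear programs [6]. The approximability of the fixed charge transportation problem, as opposed to its stability radius, is studied in [7]. We know of no earlier approximation threshold for the radius with surcharges.

We show that restricting the formula of [1] to unit changes along single cycles loses a factor of at most $3/2$ for networks, $5/4$ for transportation problems, and $7/6$ for single-source transportation plans. For corner solutions the restricted minimum is computable in polynomial time. Our main result is that, unless P = NP, no polynomial algorithm improves any of these constants, even on corner solutions. The bounds $3/2$ and $7/6$ hold when all variables take only the values $0,1,2$.

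The lower bounds come from a deterministic reduction from Label Cover. The reduction must control every change of the flow, however small. It must also allow for units of flow exchanging routes wherever they meet. Lemmas 2–4 deal with these two difficulties.

## 2 Basic definitions and properties

Consider a network with arcs $1,\dots,n$, integer node balances, and integer or infinite capacities. Let $X\subset\mathbf Z_+^n$ be its set of feasible integer flows, where $1<|X|<\infty$. The criterion is
$$Cx+D\tilde x\to\min_{x\in X},$$
where $\tilde x_j=1$ if $x_j>0$ and $\tilde x_j=0$ otherwise. The initial row $C$ is integer, and the initial row $D$ is zero.

An *instance* consists of the network, the row $C$ and an optimal solution $x$. Its *stability radius* $\rho$ is the supremum of those $\varepsilon>0$ for which $x$ stays optimal for all pairs $(C+C',D')$ with $\|C'\|_\infty,\|D'\|_\infty<\varepsilon$. If there are none, $\rho=0$.

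A *move* is a vector $z\ne0$ with $x+z\in X$. Put
$$\Delta(z)=\|z\|_1+|\{j:\ \text{exactly one of }x_j,\ x_j+z_j\text{ is zero}\}|.$$
For one criterion, the theorem of [1] states that
$$\rho=\min\{Cz/\Delta(z):\ z\text{ is a move}\}.\tag{1}$$
It also states that the radius in the $l_1$ metric is the minimum of $Cz/\|z\|_\infty$ over all moves.

A *unit cycle* is a move in $\{0,\pm1\}^n$ whose support is a simple cycle of the underlying undirected graph. Let
$$\varphi=\min\{Cz/\Delta(z):\ z\text{ is a unit cycle}\}.$$

A *transportation problem* is an uncapacitated bipartite network, not necessarily complete, with all arcs directed from suppliers to consumers. Its solution is a *single-source plan* if every consumer receives flow along just one arc. For an integer $k\ge2$ we define three classes.

- $\mathcal F(1,k)$ consists of all instances in which every $x_j$ is $0$, $1$, or at least $k$.
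- $\mathcal F(2,k)$ consists of the transportation instances in $\mathcal F(1,k)$.
- $\mathcal F(3,k)$ consists of the instances in $\mathcal F(2,k)$ where $x$ is a single-source plan.

For $k=2$ the condition on the numbers $x_j$ is vacuous.

We call $x$ a *corner solution* if each $x_j$ is the least or the greatest value of the $j$th coordinate on $X$. Examples are single-source plans and flows in which every arc is empty or saturated.

The first property below is the usual flow decomposition theorem. The second follows from the definitions.

**Property 1.** *Every move $z$ is a sum of unit cycles $z^1,\dots,z^s$ such that each nonzero $z^t_j$ has the sign of $z_j$.*

**Property 2.** *Let $x$ be a corner solution. Delete the arcs whose flow is constant on $X$, and reverse the remaining arcs on which $x_j$ is greatest. The unit cycles are exactly the simple directed cycles of the resulting digraph. On these cycles $\Delta$ is a sum of fixed arc weights, each equal to 1 or 2.*

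An algorithm *approximates $\rho$ within a factor $\alpha$* if it returns a number $\hat\rho$ with $\hat\rho\le\rho\le\alpha\hat\rho$.

We also need an auxiliary routing problem. A *switching graph of order $r$* is a digraph without parallel arcs whose nodes are divided into levels, with every arc going from one level to the next. There are $r^2$ levels of nodes called *switches*. There are $2r+1$ levels of nodes called *ports*, including the first and the last level. A *path* always runs from the first level to the last, and we require that at least one exists.

A *routing* is a nonempty family of paths, no two of which share a port. A switch is a *junction* of a family of paths if they enter it along at least two different arcs. A routing is *$k$-perfect* if its paths are arc-disjoint and every visited switch lies on exactly $k$ of them.

## 3 Lemmas

**Lemma 1.** *For an instance of $\mathcal F(\nu,k)$, the decomposition in Property 1 satisfies*
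$$\Delta(z)\le\Big(1+\frac1{\nu k}\Big)\sum_{t=1}^s\Delta(z^t).$$

**Proof.** Write $z^-$ for the negative part of $z$. Both $\|z\|_1$ and $\|z^-\|_1$ are additive over the decomposition.

Suppose that exactly one of $x_j$, $x_j+z_j$ is zero. If $x_j\le1$, the same holds with some $z^t$ in place of $z$. Otherwise $z_j=-x_j\le-k$. Hence
$$\Delta(z)\le\sum_t\Delta(z^t)+\frac1k\sum_t\|(z^t)^-\|_1 .$$

It remains to check that $\Delta(y)\ge\nu\|y^-\|_1$ for every unit cycle $y$. This is clear for $\nu=1$. In a transportation problem $y$ increases as many arcs as it decreases, which settles $\nu=2$. In a single-source plan only empty arcs can be increased, and each increased arc contributes 2 to $\Delta(y)$. This settles $\nu=3$. ∎

A *gadget* of width $B$ and depth $\ell$ is a layered digraph without parallel arcs, consisting of $B$ input ports, $\ell$ layers of $B/k$ switches each, and $B$ output ports. Each port is incident with one arc. Each switch has $k$ entering and $k$ leaving arcs.

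The next lemma uses the standard counting argument for expansion of random graphs. It is essential that $\eta$ does not depend on $B$.

**Lemma 2.** *Let $k,\ell\ge2$ and $\eta=1/(36k^4(2k)^\ell)$. For every $B$ divisible by $k^2$ there is a gadget of width $B$ and depth $\ell$ in which any $K\le\eta B$ input–output paths with distinct inputs have at most $3K$ junctions.*

**Proof.** Attach $k$ inputs to each switch of the first layer and $k$ outputs to each switch of the last. Divide every layer into $k$ groups of size $B/k^2$. Join each group to each group of the next layer by an independent, uniformly random perfect matching.

Fix $K$ inputs, $1\le K\le\eta B$, and for each of them fix the groups to be visited in layers $2,\dots,\ell$. There are at most $(eB/K)^Kk^{\ell K}$ such choices. Follow the resulting paths layer by layer, one step at a time, revealing arcs only when they are used.

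Call a step a *hit* if it uses a new arc and ends at a switch already visited. Given all earlier steps, a hit has probability at most
$$\frac{K}{B/k^2-K}\le\frac{2k^2K}{B}.$$
There are fewer than $\ell K$ steps. So the probability that some choice produces at least $2K$ hits is at most
$$\Big(\frac{eB}{K}\Big)^Kk^{\ell K}\,2^{\ell K}\Big(\frac{2k^2K}{B}\Big)^{2K}
=\Big(4ek^4(2k)^\ell\frac KB\Big)^K\le3^{-K}.$$
Since $\sum_{K\ge1}3^{-K}<1$, some gadget avoids all these events. Every junction outside the first layer is the end of a hit, and the first layer contains at most $K$ junctions. ∎

A *constraint graph* is a bipartite multigraph $(U,V,E)$ with an alphabet $\Sigma$ and a relation $R_e\subseteq\Sigma\times\Sigma$ for every edge. A labelling of the vertices *satisfies* $e$ if the labels of its left and right ends form a pair in $R_e$. An assignment of lists of labels *satisfies* $e$ if some choice from the lists of its two ends does.

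We use two known facts.

**(A)** For every $\delta_0>0$ there are constants $d_1,d_2$ and a finite alphabet for which the following is NP-hard. Given a constraint graph with all left degrees $d_1$ and all right degrees $d_2$, distinguish the case where some labelling satisfies all edges from the case where every labelling satisfies at most a fraction $\delta_0$ of them. This is the PCP theorem combined with parallel repetition [8]; for the regular form see [9].

**(B)** For every $\lambda>0$ there is a constant $a$ such that, for every perfect square $h$, one can construct in time polynomial in $h$ an $a$-regular multigraph on $h$ vertices whose nontrivial eigenvalues have absolute value at most $\lambda a$. Powers of the Margulis–Gabber–Galil graphs have this property [10, Section 8].

We combine them by concatenating the constraint graph with an expander, a device taken from [11, 12].

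**Lemma 3.** *For all $\delta>0$ and $k\ge2$ there are a finite alphabet and a multiple $d$ of $k^2$ such that it is NP-hard to distinguish the following cases for $d$-regular constraint graphs.*

*(Y) Some labelling satisfies all edges.*

*(N) For every $M\ge1$, any assignment of lists of size at most $M$ satisfies at most $\delta M^2d|S|$ edges, where $S$ is the set of vertices with nonempty lists.*

**Proof.** Put $\lambda=\delta/2$ and apply (A) with $\delta_0=\lambda^2$. Replace each left vertex by $d_1$ copies, each right vertex by $d_2$ copies, and each edge by all edges between the copies of its ends. The graph becomes regular of degree $d_0=d_1d_2$. Choosing a random copy of every vertex shows that the largest satisfiable fraction of edges is unchanged. By taking disjoint copies of the whole graph, we may assume that $h=|U|=|V|$ is a square.

Take the graph of (B) on $U$. Write its adjacency matrix as a sum of permutation matrices, corresponding to permutations $\pi_1,\dots,\pi_a$. Repeating each of them $k^2$ times, we may assume that $k^2$ divides $a$.

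Define a new constraint graph on $U\cup V$ whose labels are $a$-tuples of old labels. For each $u\in U$, each $t$ and each old edge $(\pi_t(u),v)$, create an edge $(u,v)$. It imposes the old relation on the $t$th component of the label of $u$ and the first component of the label of $v$. The new graph is regular of degree $d=ad_0$. If the old graph is satisfiable, so is the new one.

Now suppose that at most a fraction $\lambda^2$ of the old edges can be satisfied. The edges with a given $t$ form a copy of the old constraint graph, so every labelling satisfies at most $\lambda^2dh$ new edges. We claim that, for any $S\subseteq U\cup V$, it satisfies at most $\delta d|S|$ edges with both ends in $S$.

If $|S|\ge\lambda h$, this follows from the bound just obtained. Let $|S|<\lambda h$. The normalized biadjacency matrix is the product of the normalized expander matrix and a doubly stochastic matrix. It therefore differs by at most $\lambda$, in operator norm, from the matrix with all entries $1/h$. Thus the total number of edges inside $S$ is at most
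$$d\,(|S|^2/h+\lambda|S|)\le\delta d|S|,$$
which proves the claim.

Finally, given lists, choose a label independently and uniformly from each nonempty list. Every edge satisfied by the lists is then satisfied with probability at least $M^{-2}$. The claim gives (N). ∎

The next lemma is the main step. Its use of many stages, every two of which test a constraint, is in the spirit of the multi-prover and multilayered systems of [9, 13].

**Lemma 4.** *For fixed $k,r\ge2$ it is NP-hard to distinguish the following cases for switching graphs of order $r$.*

*(Y) There is a $k$-perfect routing.*

*(N) Every routing has at most $5rK$ junctions, where $K$ is its number of paths.*

**Proof.** Take $\eta$ from Lemma 2 with $\ell=r$, and put
$$Q=k^{r^2},\qquad M=Q/\eta,\qquad \delta=1/(r^2M^3).$$
Let $(U,V,E)$ be a $d$-regular constraint graph with alphabet $\Sigma$, as in Lemma 3 for this $\delta$. Fix a gadget from Lemma 2 of depth $r$ and width $B=d^{r-1}$. Its size is a constant.

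*Construction.* Let $\Pi=\{(i,j):1\le i<j\le r\}$. A *wire* is a tuple of edges $w=(w_p)_{p\in\Pi}\in E^\Pi$. For each *stage* $l=1,\dots,r$, divide the wires into *$l$-blocks* by fixing

- the left end of $w_p$ when $p=(l,j)$;
- the right end of $w_p$ when $p=(i,l)$;
- the edge $w_p$ itself when $p$ does not contain $l$.

Number the edges at each vertex from 1 to $d$. A wire in an $l$-block is determined by the numbers of its $r-1$ edges $w_p$, $l\in p$, at their fixed ends. Index the inputs of the gadget, and likewise its outputs, by $\{1,\dots,d\}^{r-1}$. This identifies them with the wires of any block.

For every stage $l$, every $l$-block $\beta$ and every $\sigma\in\Sigma^\Pi$, take a copy $G(l,\beta,\sigma)$ of the gadget. Create a first level with one port for each wire $w$, and join that port to all inputs $w$ of stage 1. For $j\ge2$, join output $w$ of $G(j-1,\beta,\sigma)$ to input $w$ of $G(j,\beta',\sigma')$ whenever
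$$(\sigma_p,\sigma'_p)\in R_{w_p}\ \text{ for all }p=(i,j),\ i<j,\qquad
\sigma'_p=\sigma_p\ \text{ for all other }p.\tag{2}$$

The resulting graph has polynomial size, $r^2$ levels of switches and $2r+1$ levels of ports. To ensure that a path exists, add one path disjoint from everything else. It creates no junctions, and we ignore it below.

Number the entering arcs, and likewise the leaving arcs, of each switch of the gadget by residues modulo $k$. The *type* of a path is the sequence, over its $r^2$ switches, of the differences between the numbers of its leaving and entering arcs. There are $Q$ types.

For a fixed type, each switch maps its entering arcs bijectively to its leaving arcs. Hence passage through stage $l$ permutes the wires. By our indexing of the ports, this permutation does not depend on $\sigma$, and it *reads and changes only the coordinates $w_p$ with $l\in p$*.

*Case (Y).* Take a labelling that satisfies all edges. For a stage $l$, a wire $w$ and $p=(i,j)$, let $\sigma_p$ be the label of the left end of $w_p$ if $l<j$, and the label of its right end if $l\ge j$.

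The tuple $\sigma$ is constant on each $l$-block, so it selects one gadget copy for that block. The selected copies satisfy (2) on every wire. From each first-level port, follow the path of type zero through the selected copies. These paths share no port and use every arc of each selected copy exactly once. They form a $k$-perfect routing.

*Case (N).* Consider a routing with $K$ paths. Call a gadget copy *crowded* if more than $\eta B$ paths pass through it.

Two paths of the same type start on different wires, so they are on different wires at the entrance and at the exit of every stage. Thus at most $QB$ paths pass through the copies of a given block, and *each block has at most $M$ crowded copies*. Also, a stage has at most $K/(\eta B)$ crowded copies. Hence, *in each stage, the blocks that have a crowded copy contain at most $K/\eta$ wires in total*.

Fix a type and a pair $p=(i,j)$. We count the paths of this type that pass through crowded copies in both stages $i$ and $j$.

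Write a wire as $(e,y)$, where $e=w_p$ and $y$ consists of the other coordinates. The stages strictly between $i$ and $j$ neither read nor change $e$. So there is a permutation $F$, independent of $e$, such that a path of our type leaving stage $i$ on $(e,y)$ enters stage $j$ on $(e,F(y))$.

For each $y$ define lists on the constraint graph as follows.

- For $u\in U$, the $d$ wires $(e,y)$ with $e$ incident to $u$ lie in one $i$-block. The list of $u$ consists of the values $\sigma_p$ of the crowded copies of that block.
- For $v\in V$, the $d$ wires $(e,F(y))$ with $e$ incident to $v$ lie in one $j$-block. The list of $v$ is obtained from that block in the same way.

All lists have size at most $M$. Let $S_y$ be the set of vertices with nonempty lists. Different pairs $(y,u)$ give disjoint sets of $d$ wires, and so do different pairs $(y,v)$. Therefore
$$d\sum_y|S_y|\le2K/\eta.$$

Suppose that one of the counted paths leaves stage $i$ on $(e,y)$. By (2), its label $\sigma_p$ is unchanged through stage $j-1$, and it forms a pair in $R_e$ with the label in stage $j$. So the lists for $y$ satisfy $e$. Different counted paths give different pairs $(e,y)$. By Lemma 3, their number is at most
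$$\sum_y\delta M^2d|S_y|\le2\delta M^2K/\eta .$$

For a path $P$ of the routing, let $s(P)$ be the number of crowded copies on it. Summing over all types and pairs gives
$$\sum_P\binom{s(P)}2\le Q\binom r2\frac{2\delta M^2K}{\eta}\le r^2M^3\delta K=K.$$
Since $s\le1+\binom s2$ for every integer $s\ge0$, we obtain $\sum_Ps(P)\le2K$.

A path meets $r$ switches in each copy, so the crowded copies contain at most $2rK$ junctions. By Lemma 2, the other copies contain at most $3K$ junctions per stage. The total is at most $5rK$. ∎

**Lemma 5.** *Fix $\nu\in\{1,2,3\}$ and $k\ge2$. Put $W=r$ if $\nu\le2$, and $W=1$ if $\nu=3$. There are numbers $H=H(\nu,r)$, with $H/(Wr^2)\to\nu$ as $r\to\infty$, for which the following holds.*

*From a switching graph $\Gamma$ of order $r$ one can construct in polynomial time an instance of $\mathcal F(\nu,k)$ with $C\in\{0,1\}^n$, in which $x\in\{0,1,k\}^n$ is a corner solution and the unique optimum. Moreover:*

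*(a) $\varphi=1/H$;*

*(b) for every move $z$ there is a routing, with $K$ paths and $J$ junctions, such that $Cz=K$, $\Delta(z)\le KH+WJ$, and $z$ has at least $K$ nonzero components;*

*(c) if $\Gamma$ has a $k$-perfect routing, then $1/\rho\ge H+Wr^2/k$.*

**Proof.** Add a *return arc* from each last-level port to each first-level port. If $\nu\le2$, also subdivide every arc entering a switch by a new port. Call the resulting digraph $\Gamma'$. Put $\kappa(v)=1$ for ports and $\kappa(v)=k$ for switches.

Replace each node $v$ by a supplier $v^+$ and a consumer $v^-$, with supply and demand $\kappa(v)$. Join them by an *inner arc* $v^+v^-$, on which $x$ equals $\kappa(v)$. Replace each arc $vw$ of $\Gamma'$ by an arc $v^+w^-$, on which $x$ is zero. Return arcs cost 1, and all other arcs, including those added below, cost 0. There are no capacity bounds.

The inner arc of each switch is then treated as follows.

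- For $\nu=1$, replace it by a directed path of $W$ arcs, each carrying $k$ units.
- For $\nu=2$, replace it by a path with suppliers $s_1=v^+,s_2,\dots,s_W$ and consumers $q_1,\dots,q_W=v^-$. The arcs $s_iq_i$ carry $k$ units, and the arcs $s_{i+1}q_i$ carry one unit. The new nodes have supply or demand $k+1$.
- For $\nu=3$, leave it unchanged.

In all cases, feasible flows correspond bijectively to nonnegative integer circulations in $\Gamma'$ in which the flow $t_v$ through each node is at most $\kappa(v)$. The flow on the inner arc of $v$, or on each arc replacing it, decreases by $t_v$. The only exception is the arcs $s_{i+1}q_i$, where it increases by $t_v$. Each coordinate can thus move in only one direction, and $x$ is a corner solution.

Let $z$ be a move. After the return arcs are deleted, its circulation decomposes into $K\ge1$ paths, which form a routing of $\Gamma$. Exactly $K$ return arcs are used, each by one unit. Hence $Cz=K$, the move has at least $K$ nonzero components, and $x$ is the unique optimum. Conversely, a $k$-perfect routing closed by return arcs gives a move.

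To compute $\Delta(z)$, charge to each node $v$ its inner arc or path, together with the arcs of $\Gamma'$ entering $v$. A port is charged $4t_v$. Below, $[t_v=k]$ denotes 1 if $t_v=k$ and 0 otherwise.

Let $\nu\le2$. Every used arc entering a switch carries one unit, so a switch is charged
$$(\nu W+3-\nu)\,t_v+W[t_v=k].$$
If $t_v=k$, the switch is a junction. Each path meets $r^2$ switches and $r^2+2r+1$ ports of $\Gamma'$. Thus (b) holds with
$$H=(\nu W+3-\nu)r^2+4(r+1)^2 .$$

Let $\nu=3$. A switch entered along $a_v\le t_v$ different arcs is charged $2t_v+a_v+[t_v=k]$. This is at most $3t_v+1$. It exceeds $3t_v$ only if $a_v=t_v=k$, and then $v$ is a junction. Thus (b) holds with
$$H=3r^2+4(2r+1).$$

In both cases a unit cycle has all $t_v\le1$, so that $\Delta(z)=KH$. This gives (a). A $k$-perfect routing with $K$ paths visits $Kr^2/k$ switches and enters each along $k$ arcs. Its move has $\Delta(z)=KH+WKr^2/k$, which gives (c) by (1). ∎

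## 4 Approximation thresholds for the stability radius

**Theorem.** *Fix $\nu\in\{1,2,3\}$ and an integer $k\ge2$, and put*
$$\gamma=1+\frac1{\nu k}.$$

*1. Every instance of $\mathcal F(\nu,k)$ satisfies $\varphi/\gamma\le\rho\le\varphi$. For corner solutions $\varphi$ is computable in polynomial time, so $\rho$ can be approximated within the factor $\gamma$ in polynomial time.*

*2. For every constant $\alpha$ with $1\le\alpha<\gamma$, it is NP-hard to approximate $\rho$ within the factor $\alpha$ on $\mathcal F(\nu,k)$. This holds even if $C\in\{0,1\}^n$ and $x\in\{0,1,k\}^n$ is a corner solution and the unique optimum.*

**Proof.** 1. Formula (1) gives $\rho\le\varphi$, and $\varphi\ge0$ because $x$ is optimal. For any move $z$, Property 1 and Lemma 1 give
$$Cz=\sum_tCz^t\ge\varphi\sum_t\Delta(z^t)\ge\frac\varphi\gamma\,\Delta(z).$$
Hence $\rho\ge\varphi/\gamma$.

For a corner solution, the digraph of Property 2 is found by solving $2n$ flow problems. Give each reversed arc the negative of its cost. Subdivide each arc of weight 2, keeping its total cost. Then $\varphi$ is the minimum mean cost of a directed cycle, which is computable in polynomial time [14].

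2. Since
$$\lim_{r\to\infty}\frac{H+Wr^2/k}{H+5Wr}=\frac{\nu+1/k}{\nu}=\gamma,$$
we can fix $r$ for which the fraction exceeds $\alpha$. Apply Lemma 5 to the switching graphs of Lemma 4. By parts (c) and (b) respectively,
$$\rho\le\frac1{H+Wr^2/k}\quad\text{in case (Y)},\qquad
\rho\ge\frac1{H+5Wr}\quad\text{in case (N)}.$$
An approximation within the factor $\alpha$ distinguishes these cases. ∎

## 5 Corollaries

Take $k=2$. For $\nu=1$ and $\nu=3$, no arc in the construction of Lemma 5 can then carry more than two units.

**Corollary 1.** *Unless P = NP, the best constant factor within which the radius $\rho$ of a corner solution can be approximated in polynomial time is exactly $3/2$ for networks, $5/4$ for transportation problems, and $7/6$ for single-source plans. The first and third thresholds remain the same when $X\subseteq\{0,1,2\}^n$.*

**Corollary 2.** *For transportation problems on complete bipartite graphs, approximating $\rho$ within any constant factor below $5/4$ is NP-hard. For single-source plans of such problems the threshold is exactly $7/6$, unless P = NP.*

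**Proof.** Let $T$ be the total supply in an instance of Lemma 5, and add all missing arcs with cost $4T$. Every move has $\Delta(z)\le2\|z\|_1\le4T$. So a move using a new arc has ratio at least $1>1/H$ in (1), and $\rho$ is unchanged. A single-source plan remains single-source, and hence remains a corner solution. ∎

The next statement shows that the hardness needs both the $l_\infty$ metric and the surcharges.

**Corollary 3.** *For the instances in the Theorem, the $l_1$ stability radius is computable in polynomial time. For corner solutions, so is the $l_\infty$ radius under perturbations of $C$ alone.*

**Proof.** In Property 1 we have $\|z\|_\infty\le s$. Hence the $l_1$ radius equals the least cost of a unit cycle, which is also the least cost of a move. It is found from $2n$ flow problems, each with one additional bound $z_j\ge1$ or $z_j\le-1$.

The second radius is the minimum of $Cz/\|z\|_1$. Both terms are additive in Property 1, so this is the minimum cycle mean in the digraph of Property 2. ∎

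For a problem with a unique efficient solution, the quasistability and strong quasistability radii of [1] equal the stability radius of that solution, by Corollaries 1 and 3 of [1]. Repeating the criterion does not change the $l_\infty$ radius. This gives the following.

**Corollary 4.** *For every fixed number of criteria, the lower bounds of the Theorem also hold for the $l_\infty$ stability radius of an efficient solution, and for the $l_\infty$ quasistability and strong quasistability radii.*

The upper bounds concern one criterion only, and a standard argument shows that this restriction is necessary. Take disjoint directed cycles of capacity 1, with costs $b_i$ in one criterion and $-b_i$ in another. The zero flow is efficient. Its radius vanishes exactly when some nonempty subfamily of the $b_i$ sums to zero, which is NP-hard to decide.

## 6 Examples

**Example 1.** Two units must be sent from $s$ to $t$. The network consists of a path of $W$ arcs with capacity 2 and cost 0, and two arcs $st$ with capacity 1 and cost 1. The optimal flow uses the path.

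Diverting one unit gives $Cz=1$ and $\Delta(z)=W+2$. Diverting both units empties the path and gives $Cz=2$ and $\Delta(z)=3W+4$. Therefore
$$\varphi=\frac1{W+2},\qquad \rho=\frac2{3W+4},\qquad \lim_{W\to\infty}\frac\varphi\rho=\frac32 .$$

Here the radius is found by combining two cycles. The next example shows, without any complexity assumption, that even a very large neighborhood of $x$ can give almost no improvement on $\varphi$.

**Example 2.** Take the gadget of Lemma 2 with depth $r^2$ and width $B$, and attach a chain of $2r-1$ ports to each output. This is a switching graph of order $r$, and its $B$ paths of type zero form a $k$-perfect routing. Apply Lemma 5. For fixed $k$ and $r$, the resulting network has $O(B)$ nodes.

By Lemmas 2 and 5(b), every move that changes at most $\eta B$ arcs satisfies
$$\frac{Cz}{\Delta(z)}\ge\frac1{H+3W},\qquad\text{whereas}\qquad \rho\le\frac1{H+Wr^2/k}.$$
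The quotient of these two bounds tends to $\gamma$ as $r\to\infty$.

Thus for every $\alpha<\gamma$ there are $\theta>0$ and instances of $\mathcal F(\nu,k)$ with an arbitrarily large number $N$ of nodes such that restricting formula (1) to moves that change at most $\theta N$ arcs overestimates the radius by a factor greater than $\alpha$.
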